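# Partial Permutation Tests with an Unknown Noise Distribution: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial permutation test compares regression functions across groups and allows any test statistic, but its validity rests on Gaussian noise. We determine when this freedom survives an unknown noise distribution. Suppose that the covariates have a density bounded above and below on $[0,1]^d$, the regression function has Hölder smoothness $s$, and the i.i.d. noise has bounded variance and a log-density of Hölder smoothness $t$. We find an explicit threshold $t^*(s,d)$.

If $s>d/2$ and $t>t^*$, a polynomial-time procedure produces copies of the response that are asymptotically valid for every statistic, uniformly over the class. The copies are also close to independent draws from the true null model, and with the optimal statistic the test attains the Neyman–Pearson local power. The procedure permutes residuals locally and lets a Gaussian process veto a vanishing fraction of the permutations.

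If $s\le d/2$ or $t<t^*$, every resampling scheme with the same validity must essentially return the observed responses along some sequence of null models. The boundary $t=t^*$ is left open.

In particular, the critical value of $s$ is $d/2$ for $t\ge2$, as for Gaussian noise. It is $\max(d/2,d^2/4)$ for $t=1$, and no finite $s$ suffices for $t\le d/(d+2)$. For linear regression the threshold is $t=d/(d+2)$.

## 1. Introduction

Many studies ask whether several groups share one relationship between a response and its covariates. In a clinical study, for instance, the groups are treatments and the covariates describe the patients. Classical nonparametric tests fix a statistic and derive its null distribution (Neumeyer and Dette, 2003; Pardo-Fernández et al., 2007). Li, Jiang and Liu (2021) instead keep the projections of the response on the leading principal components of a kernel matrix and permute the others. This gives copies of the whole response vector, against which any statistic can be calibrated.

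Their theory requires Gaussian noise, and their simulations show inflated type-I errors under Student noise. They propose an empirical remedy. It is natural to ask whether any method can keep the free choice of statistic when neither the regression function nor the noise distribution is known.

Earlier work gives up one of these requirements. Permuting residuals (Freedman and Lane, 1983) is justified for particular statistics. The exact tests of Lei and Bickel (2021), Wen et al. (2022), Guan (2024) and Li, Zhou and Zhang (2026) allow exchangeable noise in linear models, but use statistics from which the nuisance design has been eliminated. The conditional randomization test (Candès et al., 2018) allows every statistic but needs the true conditional distribution. Approximate co-sufficient sampling (Barber and Janson, 2022) replaces this knowledge with a parametric model. The closest nonparametric work concerns local permutation (Kim et al., 2022; Chen et al., 2026). Its guarantees for general statistics need the discrepancies between neighbors to be negligible in total. Neighbors are about $n^{-1/d}$ apart, so for a nonconstant smooth regression this total is of order $n^{1-2/d}$, which vanishes only for $d=1$.

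In this paper we answer the question up to the boundary case. Define

$$
\tau=\frac{d}{2s}\max\Big\{1,\frac{2s+d}{d+2}\Big\},\qquad t^*=\tau+\frac{(\tau-1)_+}{d}. \tag{1}
$$

Over the classes in Section 2, a free choice of statistic has no asymptotic cost in local power when $s>d/2$ and $t>t^*$. When $s\le d/2$ or $t<t^*$, it forces every method to be degenerate at some null models. Thus the noise distribution need not be known, but its smoothness matters greatly. Losing one of two derivatives of its log-density changes the required smoothness of the regression function from linear to quadratic in $d$.

The procedure combines several existing devices. We use the two-stage sampling of Besag and Clifford (1989) and, like Barber and Janson (2022), hold a randomly perturbed sufficient statistic fixed. The perturbation is updated in the manner of the demon of Creutz (1983) and the Gaussian-preserving walk of Liu et al. (2021). The impossibility result rests on a consequence of validity for posterior distributions and on an uncertainty principle for random point sets. The probabilistic input to the latter is a one-sided restricted isometry bound of the type in Rudelson and Vershynin (2008).

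Section 2 formulates the problem. Section 3 constructs the test and studies it under the null hypothesis. Section 4 gives the matching impossibility result, Section 5 treats power, and Section 6 discusses what remains open. All proofs are in the Supplementary Material.

## 2. Notation, Hypotheses, and Resampling Tests

### 2.1. The Null Model

We observe i.i.d. triples $(X_i,Y_i,Z_i)$, $1\le i\le n$, with covariates $X_i\in[0,1]^d$, responses $Y_i\in\mathbb R$ and group labels $Z_i\in\{1,\dots,H\}$. Write $X,Y,Z$ for the full samples. The null hypothesis is

$$
H_0:\quad Y_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\mid X,Z\ \overset{\text{i.i.d.}}{\sim}\ q,
$$

where the function $f$ and the density $q$ are both unknown.

Let $C^s$ be the Hölder space of functions with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder continuous of order $s-\lceil s\rceil+1$. For $s,t>0$ and $R\geq1$, let $\mathcal P(s,t,R)$ consist of the null models in which $X_i$ has a density with values in $[1/R,R]$ and

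$$
\|f\|_{C^s}\le R,\qquad E\varepsilon_i^2\le R,\qquad \|\log q\|_{C^t[-u,u]}\le Ru^R\quad(u\ge1).
$$

The distribution of $Z_i$ given $X_i$ is unrestricted. Gaussian, logistic and finite-variance Student densities qualify for every $t$ when $R$ is large enough. The Laplace density qualifies for $t\le1$.

By convention, $s=\infty$ denotes **linear regression**: $f$ is affine with coefficients bounded by $R$. In this case $t^*=\tau=d/(d+2)$, the limit of (1).

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the member of the class.

### 2.2. Resamplers

A *resampler* is any randomized rule that maps $(X,Y,Z)$ to copies $Y^{(1)},\dots,Y^{(M)}\in\mathbb R^n$, where $M\ge1$ may depend on $n$. The copies need not be permutations of anything. A resampler is *label-blind* if it does not use $Z$. We write $Y^*$ for a copy chosen uniformly at random.

For a statistic $T$, put $T_0=T(X,Y,Z)$ and $T_k=T(X,Y^{(k)},Z)$. With an independent $U\sim\mathrm{Unif}(0,1)$ to break ties, the $p$-value is

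$$
p_T=\frac{\#\{k\ge1:T_k>T_0\}+U\,[1+\#\{k\ge1:T_k=T_0\}]}{M+1}.
$$

A resampler is *universally valid* over $\mathcal P$ if

$$
\delta_n=\sup_{P\in\mathcal P}\ \sup_T\ \sup_{0\le\alpha\le1}\{P(p_T\le\alpha)-\alpha\}\longrightarrow0 .
$$

Returning $Y$ itself is universally valid, so we also need to measure how far the copies move. Let

$$
\rho(y,y')=n^{-1}\sum_{i=1}^n\min(1,|y_i-y_i'|).
$$

An oracle who knows $f$ and $q$ would use copies $Y^{\circ(k)}_i=f(X_i)+\varepsilon_i^{\circ(k)}$, with new i.i.d. noise independent of the data.

- A resampler is *oracle-equivalent* over $\mathcal P$ if its copies can be coupled with oracle copies so that $\sup_{P}\max_kE\rho(Y^{(k)},Y^{\circ(k)})\to0$. We require that $Y$ and all the copies be jointly independent of $Z$ given $X$.
- A resampler is *frozen* over $\mathcal P$ if $E_{P_n}\rho(Y^*,Y)\to0$ along some sequence $P_n\in\mathcal P$.

These properties exclude each other over $\mathcal P(s,t,R)$, because $E\rho(Y,Y^{\circ(1)})$ is bounded away from zero there.

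## 3. A Vetoed Partial Permutation Test under the Null Hypothesis

### 3.1. The Procedure for a General Kernel

The procedure has three inputs:

- a pilot estimate $\hat f$, computed from a set of held-out units;
- disjoint blocks of $L$ other units each, determined by $X$;
- a positive semidefinite kernel $K$ on $[0,1]^d\times\mathbb R$, with reproducing kernel Hilbert space $\mathcal H_K$.

**Algorithm 1.**

1. Compute the residuals $r_i=Y_i-\hat f(X_i)$. Call a block *active* if all its residuals lie in $[-L,L]$. Responses outside active blocks never change.
2. Draw $\xi\sim\mathrm{GP}(0,K)$ at the points $(X_i,r_j)$ with $i,j$ in the same active block. The state of the algorithm is $(r,\xi)$.
3. To *update* a block $B$, obtain $r'$ from the current $r$ by permuting its entries in $B$ uniformly at random. Put
$$
v=\sum_{i\in B}\big[K((X_i,r_i'),\cdot)-K((X_i,r_i),\cdot)\big].
$$
Move to $(r',\xi-v)$ with probability
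$$
\min\Big\{1,\ \exp\Big(\sum_{i\in B}[\xi(X_i,r_i')-\xi(X_i,r_i)]-\tfrac12\|v\|_K^2\Big)\Big\}.
$$
Otherwise *veto* the proposal and keep the state.
4. Update each active block once, in reverse order, and call the resulting state the hub.
5. Independently for $k=1,\dots,M$, start at the hub and update each active block once, in forward order. Add $\hat f(X_i)$ to the resulting residuals to obtain $Y^{(k)}$.

The algorithm needs one Gaussian vector of dimension at most $nL$ and $O(Mn^2L)$ kernel evaluations. Every update conserves $\xi+\sum_iK((X_i,r_i),\cdot)$. The kernel embedding of the residuals is therefore held fixed up to Gaussian noise, which plays the role of fixing the leading principal components.

For the next theorem, condition on $X$, $Z$, the set of active blocks and all responses outside them. The remaining residuals are independent, with densities proportional to $q(r-f(X_i)+\hat f(X_i))$ on $[-L,L]$. Let $D_K$ be the supremum of $\|K((X_i,r),\cdot)-K((X_j,r),\cdot)\|_K$ over $|r|\le L$ and over $i,j$ in a common block.

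**Theorem 1.** *Suppose that, for each active block $B$ and each $i\in B$, the conditional density of $r_i$ is proportional to*

$$
\exp\{b_B(r)+h(X_i,r)+e_i(r)\},
$$

*where the functions $b_B$ are arbitrary and $h\in\mathcal H_K$. Put $\omega=\sum_i\|e_i\|_\infty^2$ and $\vartheta=(\|h\|_K+\sqrt\omega)/2$. Then the following hold conditionally, for every $n$ and $M$.*

*(i) The law of $(Y,Y^{(1)},\dots,Y^{(M)})$ is within total variation distance $\vartheta$ of an exchangeable law. Hence $|P(p_T\le\alpha)-\alpha|\le\vartheta$ for all $T$ and $\alpha$.*

*(ii) Each proposal is vetoed with probability at most $LD_K+2\vartheta$.*

The quantity $\omega$ corresponds to the left-over signal of Li, Jiang and Liu (2021). No mixing time enters the theorem. When vetoes are rare, one sweep already permutes almost every block.

### 3.2. Hölder and Linear Regression Functions

Take $L=\lceil\log^2n\rceil$ and $\ell=1/\lceil(n/L^2)^{1/d}\rceil$. Hold out $\lfloor n/L\rfloor$ units for the local polynomial pilot of Lemma A1, which depends on $s$. Divide $[0,1]^d$ into cubes of side $\ell$, and form as many blocks as possible inside each cube. Use the multiscale Gaussian kernel

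$$
K((x,r),(x',r'))=L^{-5}\sum_{w,b}\frac{w^2}{\ell^2}\exp\Big\{-\frac{|x-x'|^2}{w^2}-\frac{(r-r')^2}{b^2}\Big\}, \tag{2}
$$

where $w$ and $b$ range over the powers of two in $[1/n,1]$. None of these choices depends on $t$, $R$ or $q$.

**Theorem 2.** *Let $d/2<s\le\infty$ and $t>t^*$. With these choices, Algorithm 1 is label-blind and oracle-equivalent over $\mathcal P(s,t,R)$ for every $R$. Moreover,*

$$
\sup_{P\in\mathcal P(s,t,R)}\ \sup_{T,\alpha}|P(p_T\le\alpha)-\alpha|\le Cn^{-c}.
$$

The threshold has a simple interpretation. Put $\kappa=1/(2\tau)$. The pilot estimates the difference of $f$ between neighboring units with error about $n^{-\kappa}$. For $t\le1$, exchanging neighboring residuals changes the log-likelihood by about $n^{-\kappa t}$ per unit, so plain local permutation of residuals works when $t>\tau$. If $\tau\ge1$, this argument fails however smooth the noise is. The vetoes then remove the smooth part of the accumulated error.

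## 4. Limits on All Resamplers

The next theorem shows that the threshold belongs to the problem and not to the algorithm. It places no restriction on computation or on the use of $Z$.

**Theorem 3.** *Let $0<s\le\infty$ and $t>0$, and suppose that $s\le d/2$ or $t<t^*$. There is $R_0=R_0(s,t,d)$ such that, for $R\ge R_0$, every resampler that is universally valid over $\mathcal P(s,t,R)$ is frozen over it. The witnessing models can be taken to have uniform covariates and independent, uniformly distributed labels. If $s\le d/2$, the conclusion already holds over the subclass with standard Gaussian noise.*

Call $(s,t)$ *attainable* if some resampler is universally valid and oracle-equivalent over $\mathcal P(s,t,R)$ for every $R$.

**Corollary 1.**

*(i) For $t\ge2$, the pair $(s,t)$ is attainable if and only if $s>d/2$.*

*(ii) For $t=1$, it is attainable if $s>\max(d/2,d^2/4)$, and not if $s<\max(d/2,d^2/4)$.*

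*(iii) For $t\le d/(d+2)$, it is attainable for no finite $s$.*

*(iv) Linear regression is attainable if $t>d/(d+2)$, and not if $t<d/(d+2)$.*

To see this, note that $s>d/2$ gives $\tau<\max\{1,2d/(d+2)\}$, and hence $t^*<2$. Also, $\tau<1$ exactly when $s>\max(d/2,d^2/4)$, and $\tau$ decreases strictly to $d/(d+2)$ as $s\to\infty$.

Part (iv) bears on exact tests for linear models with exchangeable noise. Their restriction to special statistics cannot be removed while keeping copies that behave like new data, even asymptotically.

## 5. The Test under Alternative Hypotheses

Let $H=2$, $e(x)=P(Z_i=1\mid X_i=x)$ and $G_i=1(Z_i=1)-e(X_i)$. For a square-integrable $\psi$ with $E\{\psi(X_i,Y_i)\mid X_i\}=0$, put

$$
S(y)=n^{-1/2}\sum_iG_i\psi(X_i,y_i),\qquad \sigma^2=E\{G_i^2\psi(X_i,Y_i)^2\}.
$$

We consider local alternatives $Q_n$ whose log-likelihood ratio against the null satisfies

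$$
\log(dQ_n/dP)=S(Y)-\sigma^2/2+o_P(1). \tag{3}
$$

If $q$ has finite Fisher information, these include the heterogeneous regressions

$$
Y_i=f(X_i)+n^{-1/2}G_i\zeta(X_i)+\varepsilon_i
$$

with bounded $\zeta$. In that case $\psi(x,y)=-\zeta(x)(q'/q)(y-f(x))$. Let $\Phi$ be the standard Gaussian distribution function and $z_\alpha=\Phi^{-1}(\alpha)$.

**Theorem 4.** *(i) Under the conditions of Theorem 2, fix $P\in\mathcal P(s,t,R)$ and assume (3) with $\sigma>0$. Let $\hat e_i$ be functions of $(X,Z)$ with $n^{-1}\sum_i\{\hat e_i-e(X_i)\}^2\to0$ in probability, at any rate. Use Algorithm 1 with $M\to\infty$ and*

$$
T=n^{-1/2}\sum_i\{1(Z_i=1)-\hat e_i\}\psi(X_i,Y_i).
$$

*Then $Q_n(p_T\le\alpha)\to\Phi(z_\alpha+\sigma)$, the limiting power of the Neyman–Pearson test of $P$ against $Q_n$.*

*(ii) Under the conditions of Theorem 3, consider any label-blind, universally valid resampler. There are null models $P_n$ in the class and alternatives $Q_n$ satisfying (3), with uniformly bounded $\psi_n$ and $\sigma_n\to\sigma>0$, such that*

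$$
\limsup_n\ \sup_TQ_n(p_T\le\alpha)\le\alpha .
$$

## 6. Discussion

We have characterized, apart from the boundary $t=t^*$, when regression functions can be compared by resampling with an arbitrary statistic and an unknown noise distribution. Two derivatives of the noise log-density give the same threshold as known Gaussian noise.

Theorem 3 is a uniform statement over a class of models and over all statistics. It does not say that $H_0$ is untestable below the threshold, since a particular statistic may still be calibrated there. Validity in Theorem 2 needs no overlap between the groups, but the power result does, through $\sigma>0$. It therefore says nothing about power in regression discontinuity designs.

The logarithmic tuning in Section 3.2 was chosen for the proofs, and we have not studied its numerical performance. Adaptation to $s$ and dependent noise are further open questions.

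# Supplementary Material

Appendix A1 proves Theorems 1 and 2. Appendices A2 and A3 contain the lemmas for Theorem 3, which is proved in Appendix A4. Appendix A5 proves Theorem 4. Throughout, $\varphi$ is the standard Gaussian density.

## A1. Validity of the Vetoed Test

**Proof of Theorem 1.** Suppose first that $\omega=0$. Condition also on the unordered residuals in each active block. Put $u(r)=\sum_iK((X_i,r_i),\cdot)$, summing over the active units. The arrangement $r$ then has probability $P_h(r)\propto\exp\langle h,u(r)\rangle$.

The kernel sections at the points of Step 2 span a finite-dimensional space. Identify $\xi$ with a standard Gaussian vector in that space, and replace $h$ by its projection onto it.

The acceptance ratio is $\exp(-\|\xi-v\|^2/2)/\exp(-\|\xi\|^2/2)$. The proposal is symmetric, and $(r,r',\xi)\mapsto(r',r,\xi-v)$ is a volume-preserving involution. Each update is therefore reversible for the product of the uniform law and $N(0,I)$. It conserves $u(r)+\xi$, so it remains reversible when this law is multiplied by $\exp\langle h,u(r)+\xi\rangle$. The resulting law is $P_h\otimes N(h,I)$.

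Consider the ideal algorithm that starts with $\xi\sim N(h,I)$. It is stationary. By reversibility, its initial state is distributed, given the hub, as the end of a forward sweep. Thus the data and the copies are i.i.d. given the hub, and $p_T$ is uniform. The actual algorithm differs only in starting with $\xi\sim N(0,I)$, which changes the law of the whole run by at most $\|h\|/2$ in total variation.

For fixed $v$ and $\xi\sim N(0,I)$, the veto probability equals the total variation distance between $N(0,I)$ and $N(v,I)$. This is at most $\|v\|/2\le LD_K/2$. Before each update of the ideal algorithm, $\xi\sim N(h,I)$ independently of $(r,r')$. Its veto probability is therefore at most $(LD_K+\|h\|)/2$.

For general $\omega$, deleting $e_i$ changes the $i$th density by at most $\|e_i\|_\infty^2/2$ in Kullback–Leibler divergence. Pinsker's inequality adds $\sqrt\omega/2$ to the distance between the actual and ideal runs. Both claims follow. ∎

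Theorem 2 needs one lemma. After enlarging $R$, we may assume $E\varepsilon_i=0$. For $s\le1$, take $\hat f=0$.

**Lemma A1.** *For $1<s<\infty$, let $\lambda=1/\lceil n^{1/(2s+d)}\rceil$. There is a polynomial-time pilot such that, with probability $1-O(1/n)$, the error $\Delta=f-\hat f$ has an extension to $\mathbb R^d$, supported in a fixed ball, with*

$$
\|\Delta(\lambda\,\cdot)\|_{C^s}\le CL\lambda^s. \tag{A1}
$$

*For $s=\infty$, there is an affine pilot whose coefficient error is at most $CLn^{-1/2}$ with the same probability.*

**Proof.** Split the held-out units into $L$ groups of nearly equal size, and $[0,1]^d$ into cells $Q$ of side $\lambda$. For each group and cell, fit a polynomial of degree $\lceil s\rceil-1$ by least squares, in coordinates scaled to the unit cube.

With probability tending to one, the Gram matrix has all eigenvalues of order $n\lambda^d/L^2\asymp\lambda^{-2s}/L^2$. By Taylor's theorem and Chebyshev's inequality, the fitted coefficients are within $CL\lambda^s$ of the scaled Taylor coefficients of $f$ with probability at least $3/4$. Let $P_Q$ have the coordinatewise median coefficients over the groups. The same error bound then holds in all cells with probability at least $1-Cne^{-L/8}$.

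Extend $f$ to $\mathbb R^d$ with $C^s$ norm at most $CR$. Take a smooth partition of unity $\{\chi_Q\}$ on $[0,1]^d$ at scale $\lambda$, and put $\hat f=\sum_Q\chi_QP_Q$. Then $\sum_Q\chi_Q(f-P_Q)$ extends $\Delta$ and satisfies (A1). For $s=\infty$, use a single cell and affine fits. ∎

**Proof of Theorem 2.** Work on the event of Lemma A1. Fix a covariate value $x_B$ in each block. In all cases,

$$
|\Delta(X_i)-\Delta(x_B)|\le L^Cn^{-\kappa}\qquad(i\in B). \tag{A2}
$$

For $1<s<\infty$, this uses $\lambda^{s-1}n^{-1/d}\asymp n^{-\kappa}$. With $g=\log q$, the conditional log-density of $r_i$ is $g(r-\Delta(X_i))$ up to a constant. We first show that Theorem 1 applies with $\vartheta\le Cn^{-c}$.

*Step 1: the case $\tau<1$.* Take $h=0$ and $b_B(r)=g(r-\Delta(x_B))$. By (A2), $\omega\le L^Cn^{1-2\kappa\min(t,1)}$. The exponent is negative because $\min(t,1)>\tau$.

*Step 2: a decomposition when $\tau\ge1$.* Now $d/2<s\le d^2/4$, so $d\ge3$, $s>1$ and $t>1$. Multiply $g$ by a smooth cutoff equal to one on $[-L-1,L+1]$. Take its Littlewood–Paley decomposition $\sum_bg_b$ over dyadic $b\le1$. The piece $g_b$ has spectrum in $[-2/b,2/b]$, and its $j$th derivative has norm at most $L^Cb^{t-j}$ in $L^2\cap L^\infty$.

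Put $A=\lambda^s$, $m_b=\min(1,A/b)$, and let $w_b$ be $\lambda\min(1,b/A)$ rounded down to a power of two. Define

$$
h_b(x,r)=g_b(r-\Delta(x))-g_b(r).
$$

By (A1), the derivatives of $\Delta(w_b\,\cdot)/b$ of positive order and its top Hölder seminorm are at most $CLm_b$. By the chain rule, $x\mapsto h_b(w_bx,\cdot)$ has $C^s$ norm at most $L^Cb^tm_b$ as a map into $L^2\cap L^\infty$.

A Littlewood–Paley decomposition in $x$ now gives $h_b=\sum_{w\le w_b}h_{w,b}$ over dyadic $w$, where $h_{w,b}$ has $x$-spectrum in the ball of radius $2/w$. Since $h_b$ has bounded support in $x$ and $m_b/w_b\asymp A/(\lambda b)$,

$$
w^{-1}\|h_{w,b}\|_2+\|\nabla_xh_{w,b}\|_\infty\le L^C\frac A\lambda\,b^{t-1}\Big(\frac w{w_b}\Big)^{s-1}.
$$

If $w^{-d}b^{-1}\le n$, assign $h_{w,b}$ to $h$. By the Fourier formula for the norm of a Gaussian kernel space, its squared norm for the $(w,b)$ summand of (2) is at most $CL^5(\ell/w)^2w^{-d}b^{-1}\|h_{w,b}\|_2^2$. Otherwise assign $h_{w,b}(X_i,\cdot)-h_{w,b}(x_B,\cdot)$ to $e_i$. All remaining terms go into $b_B$. This gives

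$$
\vartheta\le L^C\sum_{b}\sum_{w\le w_b}c(w,b)^{1/2},\qquad
c(w,b)=n^{-2\kappa}b^{2t-2}\Big(\frac w{w_b}\Big)^{2s-2}\min(n,w^{-d}b^{-1}).
$$

*Step 3: bounding the sum.* The terms decay geometrically once $w$ or $b$ is below $1/n$. It therefore suffices to show $\sup c(w,b)\le Cn^{-c}$.

Let $\nu=\min\{1,(2s-2)/d\}$. The inequalities $\min(n,y)\le n$ and $\min(n,y)\le n^{1-\nu}y^\nu$ yield

$$
c(w,b)\le n^{1-2\kappa}b^{2t-2}\min\{1,(nw_b^db)^{-\nu}\}.
$$

Up to constants, the right side is piecewise a power of $b$. Its breakpoints are $b_0=n^{-d\kappa/(d+1)}$ and $A\asymp n^{-d\kappa/(d+2)}$, and it increases for $b\le b_0$. We have $1-2\kappa=2\kappa(\tau-1)$ and $n\lambda^dA^2\asymp1$. Hence the exponents of $n$ at $b=b_0$, $A$ and $1$ are $\kappa$ times

$$
2(\tau-1)-\frac{2d(t-1)}{d+1},\qquad
2(\tau-1)-\frac{d(2t-2+\nu)}{d+2},\qquad
2(\tau-1)-\frac{2d\nu}{d+2}.
$$

The first is negative exactly when $t>t^*$. The third is negative because

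$$
(d+2)(\tau-1)=\frac{d^2}{2s}-2<d-2<d\nu .
$$

For $t>t^*$, the second is less than $\{2(\tau-1)-d\nu\}/(d+2)$, which is negative by the same inequality. This proves the bound on the level.

*Step 4: oracle equivalence.* The kernel (2) has at most $CL$ summands, so $D_K\le CL^{-2}$. By Theorem 1, vetoes have probability $O(1/L)$. Held-out units, units outside blocks and units in inactive blocks also form an expected fraction $O(1/L)$. For the last of these we use Chebyshev's inequality.

In the $k$th forward sweep, realize the proposal in block $B$ as $(r_{\pi(i)})_{i\in B}$. Here $r$ denotes the original residuals, and $\pi$ is chosen so that $\varepsilon_{\pi(i)}$ and $\varepsilon_i^{\circ(k)}$ have the same rank within the block. Given the data, these permutations are independent and uniform, as required.

When the proposal is accepted, (A2) gives

$$
|Y_i^{(k)}-Y_i^{\circ(k)}|\le|\varepsilon_{\pi(i)}-\varepsilon_i^{\circ(k)}|+o(1).
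$$

The block average of the first term is the $L^1$ distance between two empirical distribution functions. Its expectation is at most $\int\min(L^{-1/2},2R/u^2)\,du\to0$. The construction does not involve $Z$. ∎

## A2. Consequences of Universal Validity

Put independent priors on two parameters $\theta$ and $\eta$. Suppose that each pair defines a null model with a common law of $(X,Z)$ and a positive response density $q_{\theta,\eta}(y\mid X)$. Let $\bar\delta>0$ bound the sum of $\delta_n$ and the prior probability of leaving the class. Define

$$
\Lambda=\frac{q_{\theta,\eta}(Y\mid X)}{E_{\eta'}\,q_{\theta,\eta'}(Y\mid X)},
$$

and define $\Lambda^*$ in the same way at $Y^*$. The denominators are finite for the priors used below. These ratios are the posterior densities of $\eta$ given $\theta$, computed from the data and from the copy.

**Lemma A2.** *(i) Under each model in the class, the laws of $(X,Y,Z)$ and $(X,Y^*,Z)$ are within $4\delta_n$ in total variation.*

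*(ii) Under the prior, $E\{1-(\Lambda^*/\Lambda)^{1/2}\}^2\le8\bar\delta$.*

**Proof.** Write $T_*=T(X,Y^*,Z)$. Integrating over $\alpha$ gives $Ep_T\ge1/2-\delta_n$, whereas direct calculation gives

$$
Ep_T=\frac12-\frac{M}{2(M+1)}E\operatorname{sgn}(T_0-T_*).
$$

Hence $E\operatorname{sgn}(T_0-T_*)\le4\delta_n$ for every $T$. Indicator statistics give (i).

For (ii), under the model $(\theta,\eta)$ use the statistic $\lfloor\frac12\log\Lambda+u\rfloor$ with $u\in[0,1]$. For real $a,b$,

$$
\int_0^1\operatorname{sgn}(\lfloor a+u\rfloor-\lfloor b+u\rfloor)\,du=\max\{-1,\min(1,a-b)\}\ge1-e^{b-a}.
$$

Averaging over $u$ and the prior gives $E\{1-(\Lambda^*/\Lambda)^{1/2}\}\le4\bar\delta$. Given $\theta$, the data and the copy, $\eta$ has density $\Lambda$ with respect to its prior. Thus $E(\Lambda^*/\Lambda)=1$, and expanding the square proves (ii). ∎

We apply this lemma with a random noise density. Let $\Gamma$ be the centered stationary Gaussian process with covariance $k_0(u)=\int_1^2\cos(ku)\,dk$. Put

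$$
g(u)=a\Gamma(Nu),\qquad q_g=\frac{\varphi e^g}{\int\varphi e^g},
$$

where

$$
1\le N\le n^C,\qquad aN^t\le n^{-c},\qquad na^2\le N. \tag{A3}
$$

For each fixed $j$, the variable $\sup_u|\Gamma^{(j)}(u)|/\sqrt{\log(e+|u|)}$ is finite and has Gaussian tails. Hence $\|g\|_{C^t[-u,u]}\le\Xi\,n^{-c}(\log n)\,u$ for all $u\ge1$, where $\Xi$ has Gaussian tails. It follows that $E\|q_g\|_\infty\le C$. It also follows that, with probability tending to one, $\|q_g\|_\infty\le1$ and $q_g$ meets the noise conditions with a fixed radius $R_0$.

Jensen's inequality gives $E\log\int\varphi e^g\le a^2/2$. Therefore, for any shift $y$,

$$
E\,\mathrm{KL}\big(\varphi\,\|\,q_g(\cdot-y)\big)\le(y^2+a^2)/2. \tag{A4}
$$

Let $f=f_\theta$ be independent of $g$, and take $\eta=g$. Write $\varepsilon_j^*=Y_j^*-f_\theta(X_j)$ and

$$
D^2=a^2\int_1^2\Big|\sum_j\big(e^{iNk\varepsilon_j}-e^{iNk\varepsilon_j^*}\big)\Big|^2dk .
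$$

**Lemma A3.** *Under (A3), if $\bar\delta\to0$, then $D=O_P(\bar\delta^{1/2})$.*

**Proof.** Condition on $\theta$, the data and the copy, and suppose $D>0$. Up to a constant,

$$
\log(\Lambda/\Lambda^*)=\sum_j\{g(\varepsilon_j)-g(\varepsilon_j^*)\}=Dz,
$$

where $z$ is a standard Gaussian linear functional under the prior of $g$. Decompose $g=g_\perp+zv$, with $g_\perp$ independent of $z$ under that prior. Then

$$
v(u)=a\int_1^2\{e_1(k)\cos(Nku)+e_2(k)\sin(Nku)\}\,dk
$$

for a unit vector $(e_1,e_2)$ in $L^2$. By Plancherel's theorem, $\int v^2\le Ca^2/N$.

Given $g_\perp$, the posterior density $\pi$ of $z$ satisfies

$$
-(\log\pi)''=1+n\operatorname{Var}_{q_g}(v)\le1+C\|q_g\|_\infty .
$$

Also $\|\pi\|_\infty\le\int|\pi'|\le\{-\int\pi(\log\pi)''\}^{1/2}$, by Cauchy–Schwarz and integration by parts. Averaging over $g_\perp$, the conditional density of $z$ has a bound whose expectation is at most $C$. Consequently, for $y>0$,

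$$
P\big(|\log(\Lambda/\Lambda^*)|\le y\bar\delta^{1/2},\ D\ge y^2\bar\delta^{1/2}\big)\le C/y .
$$

Lemma A2(ii) gives $\log(\Lambda/\Lambda^*)=O_P(\bar\delta^{1/2})$, which completes the proof. ∎

## A3. An Uncertainty Principle for Sparse Random Sets

Fix a dimension $m$ and a constant $c_0>0$. Write $B(y)$ for the ball of radius $y$ about the origin of $\mathbb R^m$. For functions and measures, put $\hat u(v)=\int e^{i\langle\zeta,v\rangle}u(d\zeta)$. A family of at most $n$ points $V_j$ is *thin* if

$$
\sum_j|\hat u(V_j)|^2\le C\log^3n\,\big(n^{-c_0}\|u\|_2^2+\|u\|_1^2\big)\quad\text{for all }u\in L^2(B(1)).
$$

Translating a family preserves this property. The next proof uses Maurey's sampling argument, in the manner of Schapire et al. (1998).

**Lemma A4.** *Let $V_1,\dots,V_n$ be independent, each either absent or a point of $B(n^{C_0})$ for a fixed $C_0$. Suppose that each unit cube contains at most $n^{-c_0}$ points in expectation. For large $n$, the family is thin with probability at least $1-n^{-2}$.*

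**Proof.** Normalize $\|u\|_1=1$. Then $\hat u$ is a mixture of the functions $e^{i\langle\zeta,\cdot\rangle+i\phi}$. Round $(\zeta,\phi)$ to a grid with $n^C$ elements, which changes these functions by at most $n^{-2}$ on $B(n^{C_0})$.

Fix a dyadic $y\in[1/n,1]$. By Hoeffding's inequality and a net of polynomial size, some average $F$ of $\lceil Cy^{-2}\log n\rceil$ grid functions satisfies $|F-\hat u|\le y/3$ on that ball. There are at most $\exp(Cy^{-2}\log^2n)$ such averages.

For fixed $F$, the count $J_F=\#\{j:|F(V_j)|>2y/3\}$ is a sum of independent indicators. Hence $P(J_F>2EJ_F+x)\le e^{-x}$. With probability at least $1-n^{-2}$, we thus have $J_F\le2EJ_F+Cy^{-2}\log^2n$ for all $F$ and $y$.

If $F$ approximates $\hat u$, then

$$
EJ_F\le9y^{-2}n^{-c_0}\sum_{\text{unit lattice cubes }I}\sup_I|\hat u|^2\le Cy^{-2}n^{-c_0}\|u\|_2^2 .
$$

The last step uses the Sobolev inequality on each cube and Plancherel's theorem. Therefore

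$$
y^2\,\#\{j:|\hat u(V_j)|>y\}\le C(n^{-c_0}\|u\|_2^2+\log^2n).
$$

Sum over $y$. The values below $2/n$ contribute at most $4/n$. ∎

**Lemma A5.** *Fix $0<c_1<c_0$ and $c_2>0$. Put $\varrho=n^{c_2}$ and let $1/n\le\beta\le1$. Let $\mu$ put complex weights of modulus at most one on two thin families $(V_j)$ and $(V_j^*)$. Suppose that each of $J\ge1$ points of the first family has*

- *weight of modulus one,*
- *no other point of the first family within distance $4\varrho$,*
- *at most one point of the second family within distance $2\varrho$, and none within distance $\beta$.*

*Then, for large $n$, $|\hat\mu|^2\ge cJ\beta^2$ on a subset of $B(1/4)$ of Lebesgue measure at least $n^{-c_1}$.*

**Proof.** Choose an integer $k>(m+4)/c_1$. For $0\le l\le k$, put $B_l=B(2^{-l-2})$ and $I_l=\int_{B_l}|\hat\mu|^2$.

First we show that $I_k\ge cJ\beta^2$. Fix a nonzero Schwartz function $\phi$ with spectrum in $B_k$, so that $I_k\ge c\|\mu*\phi\|_2^2$. Its normalized autocorrelation is the characteristic function of a probability density. Consequently,

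$$
\inf_{z\in\mathbb C}\|\phi-z\phi(\cdot-h)\|_2\ge c\min(1,|h|).
$$

Consider the ball of radius $\varrho$ about one of the $J$ points. Atoms at distance more than $2\varrho$ from its center contribute less than any power of $n$ to $\mu*\phi$ on this ball. If the possible second atom is within $\varrho/2$ of the center, the last display shows that $|\mu*\phi|^2$ has integral at least $c\beta^2$ over the ball. Otherwise the integral over the concentric ball of radius $\varrho/4$ is at least $c$. The $J$ balls are disjoint, which proves the claim.

Next, $I_0\le Cn^2$ and $I_k\ge cn^{-2}$. Hence $I_{l-1}\le Cn^{4/k}I_l$ for some $l$. Put

$$
E=\{\zeta\in B_l:|\hat\mu(\zeta)|^2\ge I_l/(2|B_l|)\},\qquad u=\overline{\hat\mu}\,1_E .
$$

Then $\|u\|_2^2\ge I_l/2$. Now take a Schwartz function $\phi$ whose Fourier transform equals one on $B_l$ and vanishes outside $B_{l-1}$. We have

$$
\|u\|_2^2=\int\hat u\cdot(\mu*\phi),\qquad\|\mu*\phi\|_2^2\le CI_{l-1}.
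$$

Outside the $n^{1/k}$-neighborhood of the atoms, $\mu*\phi$ has $L^2$ norm $O(n^{-10})$. Integrating the thinness inequality over translations bounds the integral of $|\hat u|^2$ over this neighborhood by

$$
Cn^{m/k}\log^3n\,(n^{-c_0}+|E|)\|u\|_2^2 .
$$

The Cauchy–Schwarz inequality now gives $1\le Cn^{(m+4)/k}\log^3n\,(n^{-c_0}+|E|)$. Thus $|E|\ge n^{-c_1}$ for large $n$. ∎

## A4. Impossibility below the Threshold

**Proof of Theorem 3.** Take uniform covariates and independent uniform labels. It suffices to find priors, concentrated on the class up to probability $o(1)$, under which $\limsup_nE\rho(Y,Y^*)$ is arbitrarily small.

Fix a small $\gamma>0$. Let $\chi:[0,1]^d\to[0,1]$ be smooth, supported in the interior, and equal to one on a *core* of volume at least $1-\gamma$. Constants may now depend on $\gamma$, except in terms written $O(\gamma)$.

**Case I: $s\le d/2$.** Use standard Gaussian noise and cells $Q$ of side $\lambda=1/\lceil n^{1/d}/\gamma\rceil$. Let $\chi_Q$ be $\chi$ rescaled to $Q$. Put $f=a\sum_Q\eta_Q\chi_Q$, with independent random signs $\eta_Q$ and $a=c\lambda^{d/2}$. For small $c$, every such $f$ is in the class.

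All but an expected fraction $O(\gamma)$ of the units lie in a core and are alone in their cell. For such a unit $j$, the posterior mean of its sign is $\tanh(aY_j)$. The posterior is a product over cells. Two distributions on $\{-1,1\}$ whose means differ by $x$ have Hellinger affinity at most $e^{-x^2/8}$. Lemma A2(ii) therefore gives

$$
\sum_j\{\tanh(aY_j)-\tanh(aY_j^*)\}^2\to0
$$

in probability, where the sum is over these units. We have $a^2\asymp1/n$, and $\max_j|aY_j|\le1$ with probability tending to one. On that event each summand is at least $cn^{-1}\min(1,|Y_j-Y_j^*|)^2$. Hence $E\rho(Y,Y^*)\le O(\gamma)+o(1)$.

**Case II: $d/2<s<\infty$ and $t<t^*$.**

*Step 1: the prior.* Let $\epsilon>0$ be small. Use cells of side $\lambda\asymp n^{-1/(2s+d)}$ if $s\ge1$, and $\lambda\asymp n^{\epsilon-1/d}$ if $s<1$. Put $A=n^{-\epsilon}\lambda^s$, and define $\kappa'$ by $An^{-1/d}/\lambda=n^{-\kappa'}$. Then $\kappa'=\kappa+O(\epsilon)$.

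For $x\in Q$ with scaled coordinate $v\in[0,1]^d$, set

$$
u(x)=\chi(v)(1,v)\in\mathbb R^{d+1},\qquad f_\theta(x)=A\langle\theta_Q,u(x)\rangle .
$$

The $\theta_Q$ are independent and uniform on $[-1,1]^{d+1}$, so $\|f_\theta\|_{C^s}\to0$. Use the noise density $q_g$, with

$$
N=\begin{cases}n^{\kappa'},&\tau\le1,\\ n^{(d\kappa'+\epsilon)/(d+1)},&\tau>1,\end{cases}
\qquad\beta=Nn^{-\kappa'},\qquad a=\frac{n^{\epsilon-1/2}}{\beta}.
$$

For small $\epsilon$, condition (A3) holds, and

$$
n\lambda^d(A^2+a^2)\le n^{-c},\qquad NA\ge n^c,\qquad n^{d\kappa'}N^{-d-1}\le n^{-\epsilon},\qquad n^{-1/2}\le\beta\le1. \tag{A5}
$$

For $\tau\le1$, these follow directly from the definitions and $t\kappa<1/2$. For $\tau>1$, we have $d\ge3$ and $s<d^2/4$. Up to factors $n^{O(\epsilon)}$,

$$
N=n^{d\kappa/(d+1)},\qquad A=n^{-d\kappa/(d+2)},\qquad na^2=n^{2\kappa/(d+1)}.
$$

The exponent of $aN^t$ is then $\kappa-\frac12+(t-1)d\kappa/(d+1)$, which is negative exactly when $t<t^*$. The bound $na^2\le N$ uses $d\ge3$. The bound on $n\lambda^da^2$ uses $2\kappa/(d+1)<d/(2s+d)$, which follows from $s<d^2/4$. The other bounds are immediate.

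Lemma A3 now gives $D\to0$ in probability. We show that this is impossible if many responses move.

*Step 2: two sparse configurations.* Call a unit *retained* if the first coordinate of $u(X_j)$ is at least $n^{-\epsilon/(2d)}$. Separately in each cell, represent the retained units by the points

$$
V_j=N(-Au(X_j),\,Y_j),\qquad V_j^*=N(-Au(X_j),\,Y_j^*)
$$

of $\mathbb R^{d+2}$. A unit cube determines the scaled coordinate of a retained unit to within $Cn^{\epsilon/(2d)}/(NA)$, and its response to within $1/N$. When $\|q_g\|_\infty\le1$, the expected number of $V_j$ in the cube is therefore at most

$$
Cn^{\epsilon/2}n\lambda^d(NA)^{-d}N^{-1}=Cn^{\epsilon/2}n^{d\kappa'}N^{-d-1}\le n^{-c_0},\qquad c_0=\epsilon/3 .
$$

Put $\varrho=n^{c_0/(2d+4)}$. With probability tending to one, $\max_j|Y_j|\le n$. By Lemma A4 and Markov's inequality, the following then hold with probability tending to one:

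- the family $(V_j)$ is thin in every cell;
- at most $n^{1-c_0/4}$ points in total have another point of their family within distance $4\varrho$.

By Lemma A2(i), both statements also hold for $(V_j^*)$.

Call $j$ *regular* if it meets four conditions:

- $X_j$ lies in a core;
- all other covariates are at distance at least $\gamma n^{-1/d}$ from $X_j$;
- no other $V_{j'}$ of its cell is within $4\varrho$ of $V_j$;
- at most one $V_{j'}^*$ of its cell is within $2\varrho$ of $V_j$.

The expected fraction of irregular units is $O(\gamma)+o(1)$. For the last condition, note that the points meeting the third have disjoint balls of radius $2\varrho$. Two copy points in one such ball are within $4\varrho$ of each other.

Call a regular unit *moved* if $|Y_j-Y_j^*|\ge1/N$. Every copy point in its cell is then at distance at least $c\beta$ from $V_j$. For $V_j^*$ this holds by definition. For $j'\ne j$, since $X_j$ lies in a core,

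$$
|u(X_j)-u(X_{j'})|\ge\frac{|X_j-X_{j'}|}{(1+\sqrt d)\lambda},
$$

and $NAn^{-1/d}/\lambda=\beta$.

*Step 3: the regression function remains unknown.* Let $\mathcal G$ be the $\sigma$-field generated by $g$, the data and the copy. Given $\mathcal G$, the $\theta_Q$ are independent, because the likelihood factorizes over cells.

By (A4), (A5) and Pinsker's inequality, the law of the responses in one cell is on average within $n^{-c}$ of the standard Gaussian law in total variation. The expected distance between the posterior and the prior of $\theta_Q$ is at most twice this amount. Choose $c_1<c_0$ so small that $\lambda^{-d}n^{-c_1}\to\infty$ and that this distance is at most $n^{-2c_1}$ in all but an $o_P(1)$ fraction of the cells.

With probability tending to one, every cell has at most $2n\lambda^d$ units. Suppose that at least $\gamma n$ units are moved. Apart from an event of probability $o(1)$, there are then at least $\gamma\lambda^{-d}/5$ *good* cells. Each has at least $\gamma n\lambda^d/2$ moved units, two thin families, and a posterior within $n^{-2c_1}$ of the prior. These properties are $\mathcal G$-measurable.

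*Step 4: each good cell contributes.* Extend the definitions of $V_j,V_j^*$ to all units in $Q$, and put

$$
F_Q(\zeta)=\sum_{X_j\in Q}\big(e^{i\langle\zeta,V_j\rangle}-e^{i\langle\zeta,V_j^*\rangle}\big).
$$

Let $U_Q(\theta_Q)\in L^2[1,2]$ be the function $k\mapsto F_Q(k\theta_Q,k)$. Then $D=a\|\sum_QU_Q(\theta_Q)\|$.

With $e_1$ the first coordinate vector, define

$$
\mathcal DF(\zeta)=\tfrac12\{F(\zeta)-F(\zeta+\pi e_1/(NA))\}.
$$

This multiplies the terms of unit $j$ by a factor of modulus $\sin(\pi\chi_j/2)$, where $\chi_j$ is the first coordinate of $u(X_j)$. For a large fixed integer $r$, the operator $\mathcal D^r$ makes the total contribution of the unretained units $O(n^{-3})$. It preserves the modulus of the terms in the core.

Put $\zeta_0=(0,\dots,0,3/2)$. Up to that error, $\mathcal D^rF_Q(\zeta_0+\cdot)$ is the Fourier transform of a measure covered by Lemma A5. Hence

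$$
|\mathcal D^rF_Q|^2\ge cn\lambda^d\beta^2
$$

on a subset of $\zeta_0+B(1/4)$ of measure at least $n^{-c_1}$.

The operator $\mathcal D^r$ annihilates every function $\phi(k)$ of the last coordinate alone. It is also a signed average of $r+1$ shifts, each of length $o(1)$. Therefore, for every such $\phi$, we have $|F_Q-\phi|^2\ge cn\lambda^d\beta^2$ on a subset of $\zeta_0+B(1/2)$ of measure at least $cn^{-c_1}$.

The map $(\theta_Q,k)\mapsto(k\theta_Q,k)$ covers this ball and has bounded Jacobian. By Fubini's theorem,

$$
\|U_Q(\theta_Q)-\phi\|^2\ge cn^{1-c_1}\lambda^d\beta^2 \tag{A6}
$$

with prior probability at least $cn^{-c_1}$, for every fixed $\phi\in L^2[1,2]$. In a good cell the same bound holds for the posterior probability.

*Step 5: combining the cells.* Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G$. Put $W_Q=U_Q(\theta_Q)-U_Q(\theta_Q')$. Given $\mathcal G$, these vectors are independent and symmetric. Apply (A6) with $\phi=U_Q(\theta_Q')$. Since $\lambda^{-d}n^{-c_1}\to\infty$,

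$$
\sum_Q\|W_Q\|^2\ge cn^{1-2c_1}\beta^2
$$

with conditional probability tending to one.

A sum of fixed Hilbert space vectors with independent random signs has fourth moment at most three times its squared second moment. By the Paley–Zygmund inequality, with conditional probability at least $1/13$,

$$
a^2\Big\|\sum_QW_Q\Big\|^2\ge ca^2n^{1-2c_1}\beta^2=cn^{2\epsilon-2c_1}\to\infty .
$$

Thus $P(D\ge1\mid\mathcal G)\ge1/26$ on the event considered in Step 3. Since $D\to0$ in probability, the probability that at least $\gamma n$ units are moved tends to zero. Hence $E\rho(Y,Y^*)\le O(\gamma)+o(1)$.

**Case III: $s=\infty$ and $t<d/(d+2)$.** Let $f_\theta(x)=A\langle\theta,x\rangle$ with $\theta\sim N(0,I_d)$, and take

$$
A=n^{-1/2-\epsilon},\qquad N=n^{1/2+1/d+2\epsilon},\qquad a=c_n/\sqrt n .
$$

For small $\epsilon$, condition (A3) holds and the prior leaves the class with probability $o(1)$, uniformly in $c_n\le1$. Choose $c_n\to0$ so slowly that $\bar\delta/c_n^2\to0$.

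Let $\Sigma(y)\in L^2[1,2]$ be the function $k\mapsto n^{-1/2}\sum_je^{iNk(y_j-f_\theta(X_j))}$. Lemma A3 gives $\|\Sigma(Y)-\Sigma(Y^*)\|\to0$ in probability. By (A4) and Pinsker's inequality, we may pass, at total variation cost $o(1)$, to the law under which $Y\sim N(0,I_n)$ is independent of $(\theta,X,Z)$.

Under this law, $\theta$ is independent of the data and the copy. Integrate over $\theta$ in $\langle\Sigma(y),\Sigma(y')\rangle$, for $y,y'\in\{Y,Y^*\}$. The off-diagonal terms have total expected modulus at most

$$
n^{-1}\sum_{j\ne j'}Ee^{-N^2A^2|X_j-X_{j'}|^2/2}\le Cn(NA)^{-d}\to0. \tag{A7}
$$

In particular, $\|\Sigma(Y)\|^2$ and $\|\Sigma(Y^*)\|^2$ have expectations tending to one.

Next, $\|\Sigma(Y)\|^2-1=n^{-1}\sum_{j\ne j'}k_0(N(\varepsilon_j-\varepsilon_{j'}))$. Given $(\theta,X)$, each summand has second moment $O(1/N)$. Its conditional mean given either residual is at most $e^{-N^2/2}$ in modulus. Hence $\|\Sigma(Y)\|^2\to1$ in probability, and the same follows for $\|\Sigma(Y^*)\|^2$.

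Both squared norms are therefore uniformly integrable, so $E\|\Sigma(Y)-\Sigma(Y^*)\|^2\to0$. By (A7),

$$
n^{-1}\sum_jE\{1-k_0(N(Y_j-Y_j^*))\}\to0 .
$$

Since $|k_0(u)|\le\min(1,2/|u|)$, we conclude that $E\rho(Y,Y^*)\to0$. ∎

## A5. Local Power

**Proof of Theorem 4.** (i) Work under $P$, with the coupling of Theorem 2. Given $X$ and all the response vectors, the $G_i$ are independent and centered. For a bounded Lipschitz $\psi$, the conditional second moment of $S(Y^{(k)})-S(Y^{\circ(k)})$ is thus at most $C\rho(Y^{(k)},Y^{\circ(k)})$, and the difference is $o_P(1)$.

A general $\psi$ is an $L^2$ limit of such functions. The approximation error in $S$ is small in mean square at $Y$ and at $Y^{\circ(k)}$. It is small in probability at $Y^{(k)}$ by Theorem 1(i).

Given $(X,Z)$, the difference $T_0-S(Y)$ is centered, with variance

$$
n^{-1}\sum_i\{\hat e_i-e(X_i)\}^2E(\psi^2\mid X_i).
$$

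The $\hat e_i$ estimate probabilities, and we take them in $[0,1]$. Truncating the integrable factor $E(\psi^2\mid X_i)$ then shows that this variance is $o_P(1)$. Theorem 1(i) transfers the conclusion to each copy. Thus $T_0=S(Y)+o_P(1)$ and $T_k=S(Y^{\circ(k)})+o_P(1)$, uniformly in $k$.

By the central limit theorem, any two of the $S(Y^{\circ(k)})$ converge jointly to independent $N(0,\sigma^2)$ variables. As $M\to\infty$, their empirical distribution therefore converges in probability to that law. It follows that

$$
p_T=1-\Phi(S(Y)/\sigma)+o_P(1).
$$

By contiguity this also holds under $Q_n$. Under $Q_n$, Le Cam's third lemma gives $S(Y)\to N(\sigma^2,\sigma^2)$ in distribution, which proves (i).

(ii) Take the sequence $P_n$ constructed for Theorem 3. It can be chosen so that $f_n\to0$ uniformly and the noise law tends to $\varphi$ in total variation. Put

$$
\psi_n(x,y)=\sin y-E_{P_n}(\sin Y_i\mid X_i=x),\qquad
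\frac{dQ_n}{dP_n}=\prod_i\{1+n^{-1/2}G_i\psi_n(X_i,Y_i)\}.
$$

Then (3) holds with $\sigma_n\to\sigma>0$. Since the resampler is label-blind and frozen, the second-moment bound in (i) gives $S(Y^*)-S(Y)\to0$ under $P_n$.

Fix an interval $I$. Let $F$ be the fraction of copies for which $1\{S(Y^{(k)})\in I\}\ne1\{S(Y)\in I\}$. Since $S(Y)$ has a continuous limit law, $EF\to0$.

For any statistic $T$, put $T'=1(S\in I)(2+\arctan T)$. If $S(Y)\in I$, then $p_{T'}\le p_T$. Otherwise $p_{T'}\le U+F$. Validity of $p_{T'}$ therefore gives

$$
P_n\{p_T\le\alpha,\ S(Y)\in I\}\le\alpha P_n\{S(Y)\in I\}+\delta_n+EF,
$$

uniformly in $T$. By (3) and contiguity, $dQ_n/dP_n$ can be approximated arbitrarily well in $L^1(P_n)$, for large $n$, by a fixed nonnegative step function of $S(Y)$. Summing the last inequality over its steps proves (ii). ∎

**Remark on Theorem 4(i).** The proof uses $\hat e_i\in[0,1]$, so this is an assumption of that statement. Any estimate meets it after clipping to $[0,1]$, which cannot increase its error.
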